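# Constraint Guided Gradient Descent Can Maximise the Loss: Counterexamples for Every Initialisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint Guided Gradient Descent (CGGD) adds to each gradient step a rescaled unit step towards the feasible region. The convergence theorem of Van Baelen and Karsmakers provides some sequence of step sizes with a feasible limit. This work shows what can happen with ordinary diminishing step sizes. Two compact regions are constructed for every rescale factor $R>1$ and every non-constant loss on $\mathbb R^n$, $n\ge3$, that is bounded below and has a Lipschitz gradient. On the first, the loss has a single local minimiser, yet CGGD converges to the global *maximiser*. On the second, CGGD circles forever. Both statements hold for *every* initialisation and *every* non-increasing, vanishing, non-summable sequence of step sizes. For the default $R=1.5$, the regions lie where the gradient norm is below the threshold $\varepsilon$ of the method. For a linear loss with gradient norm at least $\varepsilon$, such regions exist if and only if $1/(R-1)$ is not an integer.

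## 1 Introduction

CGGD was proposed by Van Baelen and Karsmakers [1] to train models under hard inequality constraints, which need not be differentiable. Its goal is a local minimiser of the loss on the feasible region. Its guarantee [1, Theorem 2] is weaker: there exist step sizes for which the iterates converge to a point in the closure of that region. It is natural to ask whether a standard schedule such as $\eta_k=1/(k+1)$ also gives convergence, and whether the limit then has a small loss, at least for a favourable initialisation. This work answers both questions negatively.

For a linear loss, CGGD is a subgradient method for the loss plus a multiple of the distance to the region. Two classes of results on subgradient methods are therefore relevant. The first gives guarantees under structural assumptions. For example, on a locally Lipschitz semialgebraic objective, bounded runs with square-summable, non-summable steps accumulate only at Clarke critical points [2].

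The second class consists of counterexamples. Daniilidis and Drusvyatskiy [3] avoid all Clarke critical points by prescribing the initial point and a selection of subgradients. Ríos-Zertuche [4] builds a function around one run that accumulates on a circle. Li [5] obtains convergence to a non-minimiser from an open set of initial points with power-law steps, and Li and Hu [6] independently give a related example. In all of these the objective is designed freely, and the failure is shown for particular initial points. Here the loss is given, only the feasible region is designed, and no initial point escapes.

This work contributes the following, in every dimension $n\ge3$ and for the losses and schedules specified in Section 2: (a) a region on which all runs converge to the worst feasible point, (b) a region on which no run converges, and (c) for linear losses, the exact set of rescale factors for which such regions exist.

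## 2 Constraint Guided Gradient Descent

Let $L:\mathbb R^n\to\mathbb R$ have an $M$-Lipschitz gradient, and let the feasible region $FR\subset\mathbb R^n$ be non-empty and compact. As in [1, Theorem 2], $FR$ is treated as a subset of parameter space. Fix $\varepsilon>0$ and a rescale factor $R>1$; the value in [1] is $1.5$. The update step is

$$w_{k+1}=w_k-\eta_k\big(\nabla L(w_k)+R\,m(w_k)\,\overrightarrow{dir}(w_k)\big),\qquad m(w):=\max\{\varepsilon,\|\nabla L(w)\|\}.\tag{1}$$

Here $\overrightarrow{dir}(w)=0$ on $FR$. Elsewhere $\overrightarrow{dir}(w)=(w-p)/\|w-p\|$, where $p$ is a point of $FR$ nearest to $w$. A **run** is any sequence satisfying (1), with any $w_0\in\mathbb R^n$ and any choice among nearest points.

**Assumption 1.** The step sizes are positive, $\eta_k\to0$, $\sum_k\eta_k=\infty$ and $\sum_k|\eta_{k+1}-\eta_k|<\infty$.

The last condition is automatic for eventually non-increasing steps. In particular, all schedules $\eta_0(k+1)^{-\alpha}$ with $0<\alpha\le1$ are covered, with or without a warm-up phase. The steps may depend on the iterates.

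The weight of the loss relative to the constraints in (1) is

$$\beta(w):=\frac{\|\nabla L(w)\|}{R\,m(w)}\in[0,1).$$

A point $w$ is called **non-resonant** if $1/(1-\beta(w))$ is not an integer. Every non-constant loss that is bounded below has such points (Corollary 3).

**Theorem 2.** Let $n\ge3$, $R>1$ and $\varepsilon>0$. Let $\nabla L$ be Lipschitz and let $\bar w$ be non-resonant. Then every neighbourhood of $\bar w$ contains two compact sets, the *wedge* and the *ring*, with the following properties.

(a) The wedge is defined by four Lipschitz inequality constraints. On it, $L$ has the unique global maximiser $\bar w$ and exactly one local minimiser, which differs from $\bar w$. If $FR$ is the wedge, every run satisfying Assumption 1 converges to $\bar w$.

(b) If $FR$ is the ring, the accumulation points of every run satisfying Assumption 1 form one fixed circle of positive radius.

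The proof (Appendix A) is based on a ratchet. Both regions have an almost horizontal floor that slopes down to an overhanging wall. The iterates bounce on the floor and slide slowly towards the wall, and oblique grooves in the floor deflect them sideways as they slide. The wall then throws them straight back in a single step, so the deflection is never undone. The grooves become finer near the wall, which makes the mechanism work at every step size. The proof shows (i) that every run approaches the edge where floor and wall meet, and (ii) that it then advances along this edge, even though the edge points slightly uphill.

As an example, take $L(w)=\|w\|^2/2$ and $R=1.5$. Every $\bar w$ with $0<\|\bar w\|<\varepsilon$ and $\|\bar w\|\neq0.75\,\varepsilon$ is non-resonant. On the corresponding wedge, even a run initialised at the constrained minimiser leaves it and converges to the maximiser. In contrast, projected gradient descent with steps at most $1/M$, which also relies on nearest points, never increases the loss from a feasible point.

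## 3 Feasible regions

Write $\beta=\beta(\bar w)\in(0,1)$. Positive constants

$$\mu\gg\delta\gg\theta\gg\gamma$$

are chosen in this order, each sufficiently small in terms of $\beta$ and the earlier ones. The constant $\mu$ appears only in the proof. Constants in $O(\cdot)$ depend only on $\beta$, and those in $O_\delta(\cdot)$ may also depend on $\delta$.

Choose orthonormal coordinates $(u,z,v,s)\in\mathbb R\times\mathbb R\times\mathbb R\times\mathbb R^{n-3}$ with origin $\bar w$, such that $\nabla L(\bar w)=\ell\,(e_v+\gamma e_z)$ for some $\ell>0$. Let $r=\delta2^{-J}$, with the integer $J$ so large that the ball $B[\bar w,4r]$ lies in the given neighbourhood and

$$\|\nabla L(w)-\ell\,(e_v+\gamma e_z)\|\le \ell\gamma/10\qquad\text{on }B[\bar w,4r].\tag{2}$$

Let $a(u,z)$ be the grooved perturbation of the function $u$ that is constructed in Lemma 6. The height above the floor is

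$$y:=v-\theta\|s\|-\theta a(u,z).$$

The **wedge** is defined by

$$y\ge0\ \ \text{(floor)},\qquad v-\theta\|s\|\le u\ \ \text{(wall)},\qquad z\ge-r\ \ \text{(rear)},\qquad v\le-\gamma z/2\ \ \text{(lid)}.$$

For $n=3$, this is a tetrahedron with one grooved face.

For the **ring**, keep the floor and the wall, drop the rear, and use the lid $v\le\theta\gamma r/2$. The resulting set has $0\le u\le\gamma r$ and $\|s\|\le\gamma r$, and it is $2\pi r$-periodic in $z$ (Lemmas 6 and 7). The ring is its image under

$$\Pi(u,z,v,s):=\big((r+u)\cos(z/r)-r,\ (r+u)\sin(z/r),\ v,\ s\big).$$

Both regions lie in $B[\bar w,3r]$. Neither depends on the initialisation or on the step sizes.

## 4 Results

The first consequence is that no non-constant smooth loss that is bounded below avoids the problem.

**Corollary 3.** Let $n\ge3$, and let $L$ be non-constant and bounded below, with Lipschitz gradient. Then regions as in Theorem 2 exist for every $R>1$ and $\varepsilon>0$.

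*Proof.* A gradient step of size $1/M$ lowers $L$ by at least $\|\nabla L\|^2/(2M)$. Hence $\inf\|\nabla L\|=0$. Since $\|\nabla L\|$ is continuous and not identically zero, some point has $0<\beta<1/2$. There $1<1/(1-\beta)<2$. ∎

The second concerns the step sizes whose existence is asserted in [1]. If they are non-increasing, they can be forced to be summable.

**Corollary 4.** If a run on the ring with positive non-increasing step sizes converges to a feasible point, then $\sum_k\eta_k<\infty$.

*Proof.* Each update has length at least $\eta_k\min\{\|\nabla L(w_k)\|,(R-1)\varepsilon\}$, and $\nabla L$ does not vanish on the ring by (2). Convergence therefore forces $\eta_k\to0$. Theorem 2(b) then excludes $\sum_k\eta_k=\infty$. ∎

For linear losses, $\beta$ is constant and the non-resonance condition is sharp.

**Theorem 5.** Let $n\ge3$ and $L(w)=\langle g,w\rangle$ with $g\ne0$. A compact region with the behaviour of Theorem 2(a), or of Theorem 2(b), exists if and only if $1/(1-\beta)$ is not an integer. For $\|g\|\ge\varepsilon$, this means

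$$R\notin\{2,\tfrac32,\tfrac43,\tfrac54,\dots\}.$$

*Proof.* Sufficiency is Theorem 2. Conversely, suppose that $\beta=q/(q+1)$ for an integer $q\ge1$. Let $w_0$ minimise $L$ on an arbitrary compact $FR$, and put $e=g/\|g\|$. For $t>0$, the point $w_0-te$ is infeasible and its unique nearest feasible point is $w_0$.

With a constant step size $\eta$ and $h=Rm\eta$, the first update moves $w_0$ by $-\beta he$. Each of the next $q$ updates moves it by $(1-\beta)he=\beta he/q$, so the run returns exactly to $w_0$. The schedule $\eta_k=1/(1+\lfloor k/(q+1)\rfloor)$ satisfies Assumption 1 and thus gives a run that converges to a minimiser. ∎

For a linear loss, (2) holds for every $r$. The gap between the limiting and the optimal loss on the wedge can therefore be made arbitrarily large.

Table 1 compares these results with the closest earlier counterexamples. Those have features that are not claimed here: [3] avoids Clarke critical points, and the example of [5] is semialgebraic and tolerates bounded noise.

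| Work | Objective | Initial points | Step sizes | Outcome |
|---|---|---|---|---|
| [3] | designed, on $\mathbb R^4$ | one | square-summable, non-summable | no critical accumulation point |
| [4] | designed, on $\mathbb R^2$ | one | one schedule | accumulation on a circle |
| [5] | designed, on $\mathbb R^2$ | an open set | power laws | limit is not a local minimiser |
| Theorem 2 | given loss, designed region, $n\ge3$ | all | all under Assumption 1 | global maximiser, or a circle |

*Table 1: Counterexamples for subgradient-type iterations with vanishing steps.*

## 5 Conclusion

In dimension three and higher, smoothness of the loss and exact shortest-path directions do not make CGGD a minimisation method under the usual diminishing schedules. All runs can converge to the worst feasible point, and all runs can fail to converge. A stronger guarantee than that of [1] must therefore restrict the problem, change the update, or use step sizes outside Assumption 1.

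The regions are built for this purpose and are not claimed to arise from the constraints of a practical network. For $R=1.5$, the construction needs a point with $\|\nabla L\|<\varepsilon$, and Theorem 5 shows that this is unavoidable for linear losses. That theorem exhibits only one exceptional run. Whether almost every run can climb at a resonant rescale factor is left open.

## A Proof of Theorem 2

The first lemma constructs the grooves together with a potential $P\approx z+\kappa u$. This potential increases both when sliding down the graph of $a$ and when jumping away from the wall. The gain comes from the gap between an arithmetic and a harmonic mean, as in the homogenisation of layered media [7]. Superposing oscillations by controlling their squared amplitudes is an idea from [8].

**Lemma 6.** Let $\kappa=1/200$. There is an absolute constant $C$ such that, for all small $\delta>0$, there are $C$-Lipschitz functions $a,P:\mathbb R^2\to\mathbb R$, smooth for $u>0$, with the following properties.

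1. $|a-u|+|P-z-\kappa u|\le C\delta\max\{u,0\}$.
2. For $u>0$: $\frac12\le\partial_ua\le\frac32$, $\ \partial_zP\ge\frac12$, and $\|\nabla^2a\|+\|\nabla^2P\|\le C/(\delta u)$.
3. For $u>0$: $\langle\nabla a,\nabla P\rangle\le-\kappa$.
4. For every integer $J$, the functions $a$ and $P-z$ have period $2\pi\delta2^{-J}$ in $z$ on $\{u\le2^{-J}\}$.

*Proof.* Fix a smooth $\chi$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\chi(2^ju)^2=1$ for $u>0$, and set

$$X(u,\xi):=\tfrac14\sum_{j\in\mathbb Z}\chi(2^ju)\cos(2^j\xi).$$

At most two terms are non-zero, so $|X|\le1/2$. For $u\le2^{-J}$ only indices $j\ge J$ occur, so $X$ has period $2\pi2^{-J}$ in $\xi$. Over a period, $X$ has mean $0$ and $X^2$ has mean $1/32$.

Let $H(u)$ be the mean of $1/(1+X)$. The identity $1/(1+X)=1-X+X^2/(1+X)$ gives $49/48\le H\le2$. Define $Y$ by

$$1+Y=\frac1{H\,(1+X)}.$$

Then $Y$ has mean $0$, and $1/3\le1+Y\le2$.

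For $F\in\{X,Y\}$, put $\hat F(u,\xi)=\int_0^\xi F(u,t)\,dt$. This function is smooth and has the same periods in $\xi$, because $F$ has mean zero. So it is bounded, with its derivatives, on $1\le u\le2$. Moreover $F(2u,2\xi)=F(u,\xi)$, and hence $\hat F(2u,2\xi)=2\hat F(u,\xi)$. It follows that $\hat F=O(u)$, $\nabla\hat F=O(1)$ and $\nabla^2\hat F=O(1/u)$ for all $u>0$, with absolute constants.

Let $\psi_F(u,z)=\delta\hat F(u,(u+z)/\delta)$ for $u>0$, and $\psi_F=0$ otherwise. For $u>0$,

$$\psi_F=O(\delta u),\qquad\nabla\psi_F=F\cdot(1,1)+O(\delta),\qquad\nabla^2\psi_F=O(1/(\delta u)).$$

Define $a=u+\frac12\psi_X$ and $P=z+\kappa u+\frac{1+\kappa}2\psi_Y$. Then

$$2\nabla a=(1+X)(1,1)+(1,-1)+O(\delta),$$
$$2\nabla P=(1+\kappa)(1+Y)(1,1)-(1-\kappa)(1,-1)+O(\delta).$$

The Lipschitz bounds and properties 1, 2 and 4 follow. Finally,

$$\langle\nabla a,\nabla P\rangle=\frac12\Big(\frac{1+\kappa}{H}-(1-\kappa)\Big)+O(\delta)\le-\frac{103}{19600}+O(\delta)\le-\kappa.\qquad∎$$

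The second lemma collects the geometry of the regions. The ring is always described in the coordinates before $\Pi$ is applied.

**Lemma 7.** In both regions, $u\ge0$ and $v\ge\theta\|s\|+\theta u/2$. Moreover $y\le u$, and $y\ge u/2$ wherever the wall is active. A sufficiently short move from a feasible point in the direction $-\zeta$ remains feasible in each of the cases

$$\zeta=e_v\ \text{ if }y>0,\qquad\zeta=e_u+\tfrac\theta2e_v\ \text{ if }y<u/2,\qquad\zeta=\tfrac{s}{\|s\|}+\theta e_v\ \text{ if }s\ne0.\tag{3}$$

On the wedge, $\bar w$ is the unique global maximiser of $L$, and $-re_z$ is the only local minimiser.

*Proof.* The floor and the wall give $\theta a\le u$. This excludes $u<0$, where $a=u$. Hence $u/2\le a\le3u/2$, which yields the stated inequalities.

All moves in (3) lower $v$ and fix $z$, so they respect the lid and the rear. The first relaxes the wall and starts off the floor. The second starts off the wall and does not decrease $y$, since $\partial_ua\ge1/2$. The third preserves $v-\theta\|s\|$.

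On the wedge, $z\le0$ and $u,\|s\|,v\le\gamma|z|/\theta$, so $\|w\|\le2|z|$. By (2),

$$L(w)-L(\bar w)\le\ell(v+\gamma z)+\ell\gamma\|w\|/10\le-\tfrac3{10}\ell\gamma|z|,$$

which is negative unless $w=\bar w$.

Again by (2), each move in (3) strictly lowers $L$. A local minimiser therefore has $y=0$, $u=0$ and $s=0$, so it lies on the $z$-axis. There $\partial_zL>0$, which leaves only $-re_z$. A minimiser exists by compactness. ∎

The next lemma is a standard non-escape argument (compare [2, Section 3.3]).

**Lemma 8.** Let $V_{k+1}-V_k\to0$, and let $\alpha_k,\sigma_k\ge0$ satisfy $\sum\alpha_k=\infty$ and $\sum\sigma_k<\infty$. Suppose that for each $\tau>0$ and all large $k$, $V_k\ge\tau$ implies $V_{k+1}\le V_k-\alpha_k+\sigma_k$. Then $\limsup V_k\le0$.

*Proof.* The sequence is below $\tau$ infinitely often, since otherwise it would tend to $-\infty$. During a later excursion, it exceeds $\tau$ by at most one increment plus a tail of $\sum\sigma_k$. Both tend to zero. ∎

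From now on, fix a run satisfying Assumption 1 on either region. Let $p_k$ be the chosen nearest point, with $p_k=w_k$ if $w_k$ is feasible, and let $d_k$ be the distance from $w_k$ to $FR$. Put $h_k:=R\,m(\bar w)\,\eta_k$. A subscript $k$ on $u,z,v,s,y,m,P$ denotes the value at $w_k$.

By (1), $\|w_{k+1}-p_k\|\le|d_k-R\eta_km_k|+\eta_km_k$. Hence

$$d_{k+1}\le\max\{d_k-(R-1)\eta_km_k,\ (R+1)\eta_km_k\}.\tag{4}$$

Since $m_k\le\max_{FR}m+Md_k$, the second entry is eventually at most $\max\{1,d_k\}$. So the run is bounded. As $m_k\ge\varepsilon$, Lemma 8 then gives $d_k\to0$.

For large $k$, (2) therefore applies, and

$$w_{k+1}=w_k+h_k\big(\nu_k-\beta e_v+O(\gamma)\big),\qquad p_k=w_k+d_k\big(\nu_k+O(\gamma)\big).\tag{5}$$

Here $\nu_k=0$ if $w_k$ is feasible. Otherwise $\nu_k$ is the gradient at $p_k$, in the coordinates $(u,z,v,s)$, of the Euclidean distance to $w_k$, and $\|\nu_k\|=1+O(\gamma)$.

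For the wedge, (5) is immediate, with $\nu_k=-\overrightarrow{dir}(w_k)$. For the ring, lift the iterates and their nearest points through $\Pi$, keeping nearby points nearby, so that $z_k$ is real-valued. On $|u|\le2\gamma r$, the derivative $D\Pi$ is within $2\gamma$ of a rotation that fixes $e_v$. It varies by $o(1)$ over distances $O(h_k+d_k)$. Thus (5) holds with $\nu_k=-D\Pi(p_k)^{\top}\overrightarrow{dir}(w_k)$.

In both cases $p_k$ minimises the distance to $w_k$, so

$$\langle\nu_k,\zeta\rangle\le0\quad\text{for every $\zeta$ in (3) that applies at $p_k$.}\tag{6}$$

The following lemma shows that the run approaches the edge. It also shows that the run stays within a few step lengths of the floor, except during steps of finite total length.

**Lemma 9.** Let $D_k=\max\{d_k,y_k/3\}$ and $c_1=\min\{(R-1)/(2R),\beta/6\}$. For large $k$, $y_k\ge-2d_k$ and

$$D_{k+1}\le\max\{D_k-c_1h_k,\ 5h_k\}.\tag{7}$$

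Moreover, $\sum_{k:\,D_k>6h_k}h_k<\infty$ and $(u_k,v_k,s_k)\to0$.

*Proof.* The function $y-v$ is $O(\theta)$-Lipschitz. Hence $|y(p_k)-y_k|\le2d_k$, which gives $y_k\ge-2d_k$, and also $|y_{k+1}-y_k|\le3h_k$. By (2) and (4), $d_{k+1}\le\max\{d_k-c_1h_k,3h_k\}$.

If $y_k>2d_k$, then $y(p_k)>0$. In that case (5) and (6) with $\zeta=e_v$ give $y_{k+1}\le y_k-\beta h_k/2$. Otherwise,

$$y_{k+1}/3\le2d_k/3+h_k\le\max\{d_k-h_k,\ 5h_k\}.$$

This proves (7). Lemma 8 yields $D_k\to0$, and so $y_k\to0$.

For $E_k=\max\{D_k-5h_k,0\}$, inequality (7) implies

$$E_{k+1}\le E_k-c_1h_k\mathbf 1[D_k>6h_k]+5|h_{k+1}-h_k|.$$

Summing and using Assumption 1 proves the summability claim.

Next let $V_k=u_k+\theta y_k/2$. If $V_k\ge\tau$ and $k$ is large, then $y<u/2$ at $p_k$. By (5) and (6),

$$V_{k+1}-V_k\le h_k\big(-\theta\beta/2+O(\theta^2+\gamma)\big)\le-\theta\beta h_k/4.$$

Lemma 8 and $u_k\ge-2d_k$ give $u_k\to0$.

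Finally let $V_k=\|s_k\|+\theta y_k$. If $V_k\ge\tau$ and $k$ is large, the third vector $\zeta$ of (3) applies at $p_k$, and

$$V_{k+1}-V_k=\langle\zeta,w_{k+1}-w_k\rangle+O(\theta^2h_k)+o(h_k)\le-\theta\beta h_k/2.$$

Hence $s_k\to0$, and $v_k=y_k+\theta\|s_k\|+\theta a(u_k,z_k)\to0$. ∎

The arithmetic condition on $\beta$ enters through the next lemma. It ensures that an iterate bouncing on the floor regularly rises a fixed fraction of a step above it.

**Lemma 10.** There are $c>0$ and an integer $N$, depending only on $\beta$, with the following property. Every real sequence $t_0,\dots,t_{N-1}$ with $|t_0|\le18$ and

$$\big|t_{i+1}-t_i+\beta-\mathbf 1[t_i<0]\big|\le c/N$$

contains a negative term and a term that is at least $c$.

*Proof.* Put $b=1-\beta$. By non-resonance, $(q-1)b<\beta<qb$ for some integer $q\ge1$. Let

$$c=\tfrac13\min\{\beta-(q-1)b,\ qb-\beta\},\qquad N\ge18/c+q+4.$$

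Since $c\le\min\{\beta,b\}/3$, the sequence rises by at least $2c$ after a negative term and falls by at least $2c$ after any other term. Thus $t_i\ge0>t_{i+1}$ for some $i\le18/c+2$.

If $t_i\ge c$, the claim holds. Suppose $t_i<c$. The errors total at most $c$, so by induction $t_{i+1+j}<2c-\beta+jb<0$ for $0\le j\le q-1$. Therefore $t_{i+1+q}\ge qb-\beta-c\ge c$. ∎

The last lemma shows that the potential increases over a block of $N$ steps. As in [5, 6], the iteration is studied after rescaling by the step size.

The proof uses Clarke's multiplier rule [9, Theorem 6.1.1], where $\partial$ denotes the Clarke subdifferential. Let $p$ locally minimise $f$ subject to finitely many constraints $g_j\ge0$, with all functions locally Lipschitz. Then $0\in\lambda_0\partial f(p)-\sum_j\lambda_j\partial g_j(p)$ for non-negative multipliers, not all zero, with $\lambda_jg_j(p)=0$.

**Lemma 11.** Let $k$ be large, and suppose that

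$$D_k\le6h_k\qquad\text{and}\qquad\sum_{i=k}^{k+N-1}|h_{i+1}-h_i|\le\gamma h_k.\tag{8}$$

If the lid is inactive at $p_k,\dots,p_{k+N-1}$, then $P_{k+N}\ge P_k+\kappa\theta h_k/4$.

*Proof.* Properties 1–3 of Lemma 6 are invariant under a change of the unit of length, so take $h_k=1$. Then (5) holds throughout the block with $h_i$ replaced by $1$. By (7), $d_i\le6$ and $|y_i|\le18$ throughout the block.

For infeasible $w_i$, the multiplier rule at $p_i$ gives

$$\nu_i=\lambda_i\big(e_v+O(\theta)\big)+\omega_i\big(e_u-e_v+O(\theta)\big)+\rho_ie_z.\tag{9}$$

The multipliers $\lambda_i,\omega_i,\rho_i\ge0$ belong to the floor, the wall and the rear, with $\rho_i=0$ on the ring. The three vectors in (9) are uniformly linearly independent. Hence the multiplier of the objective is non-zero and has been normalised to $1$, and $\lambda_i,\omega_i,\rho_i=O(1)$. For feasible $w_i$, set all three to zero. In either case, step $i$ changes $(u,z)$ by $(\omega_i,\rho_i)+O(\theta)$.

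*Case 1: $\omega_i+\rho_i\ge\mu$ for some step of the block.* Consider any step $i$ of the block. If $\omega_i>0$, the wall is active at $p_i$, so $u(p_i)\le2y(p_i)=O(1)$ and $u_i=O(1)$. Property 1 then gives

$$P(u_i+\omega_i,z_i)-P(u_i,z_i)\ge\kappa\omega_i-O(\delta).$$

This also holds if $\omega_i=0$. The further move by $\rho_i$ in $z$ gains at least $\rho_i/2$, and the remaining move costs $O(\theta)$. Thus every step satisfies

$$P_{i+1}-P_i\ge\kappa(\omega_i+\rho_i)-O(\delta).$$

The block gains at least $\kappa\mu-O(N\delta)\ge\kappa\mu/2\ge\kappa\theta/4$.

*Case 2: $\omega_i+\rho_i<\mu$ for all steps of the block.* At an infeasible iterate, (9) and $\|\nu_i\|=1+O(\gamma)$ give $\lambda_i=1+O(\mu)$ and $\nu_i=e_v+O(\mu)$. So $y(p_i)=0$, and (5) gives $y_i=-d_i(1+O(\mu))<0$. At a feasible iterate, $y_i\ge0$. Consequently,

$$y_{i+1}=y_i-\beta+\mathbf 1[y_i<0]+O(\mu).$$

By Lemma 10, the block contains an infeasible iterate and a feasible iterate with $y\ge c$. The latter has $u\ge c$ by Lemma 7. The coordinate $u$ changes by $O(\mu)$ in one step, and by $O(\mu)$ between $w_i$ and $p_i$. Hence $u\ge c/2$ at all these points and at $w_{k+N}$. On this half-plane, the Hessians of $a$ and $P$ are $O_\delta(1)$.

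Let $w_i$ be infeasible. Since $y(p_i)=0<u(p_i)/2$, the wall is inactive and $\omega_i=0$. The $(u,z)$-part of $\nu_i$ is therefore exactly $-\lambda_i\theta\nabla a(p_i)+(0,\rho_i)$. By (5), the $(u,z)$-parts of $p_i$ and $w_i$ differ by $O(\theta+\rho_i)$. So the step changes $(u,z)$ by

$$\big[-\lambda_i\theta\nabla a(u_i,z_i)+O_\delta(\theta^2+\theta\rho_i+\gamma)\big]+(0,\rho_i).$$

Apply Taylor's formula and property 3 to the bracket, and $\partial_zP\ge1/2$ to the last term. This gives

$$P_{i+1}-P_i\ge\lambda_i\kappa\theta+\rho_i/2-O_\delta(\theta^2+\theta\rho_i+\gamma)\ge\kappa\theta/2.$$

A step from a feasible iterate changes $P$ by $O(\gamma)$. The block therefore gains at least $\kappa\theta/2-O(N\gamma)\ge\kappa\theta/4$. ∎

*Proof of Theorem 2.* The statements about the extrema of $L$ are in Lemma 7.

Split the tail of the run into blocks $\{jN,\dots,jN+N-1\}$, and call a block regular if it satisfies (8). Let $\Delta_j$ be the sum in (8) for $k=jN$, so that $\sum_j\Delta_j<\infty$. The sum of the $h_i$ over block $j$ is at most $N(h_{jN}+\Delta_j)$. An irregular block has $h_{jN}<\Delta_j/\gamma$ or $D_{jN}>6h_{jN}$. By Lemma 9, the sum of the $h_i$ over all irregular blocks is therefore finite. It follows that the changes of $P$ over irregular blocks are absolutely summable, and that

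$$\sum_{j\text{ regular}}h_{jN}=\infty.$$

Also $P_k-z_k\to0$, because $u_k\to0$.

(a) Let $FR$ be the wedge and fix $\tau>0$. If $P_{jN}\le-\tau$ and $j$ is large, all nearest points in block $j$ have $z\le-\tau/2$ and $v<\gamma\tau/4$. So the lid is inactive at these points, and Lemma 11 applies if the block is regular.

Use Lemma 8 with $V_j=-P_{jN}$. On regular blocks take $\alpha_j=\kappa\theta h_{jN}/4$ and $\sigma_j=0$. On the other blocks take $\alpha_j=0$ and $\sigma_j=|V_{j+1}-V_j|$. This gives $\liminf z_k\ge0$. Since $d_k\to0$ and $z\le0$ on the wedge, $z_k\to0$. Together with Lemma 9, this proves $w_k\to\bar w$.

(b) Let $FR$ be the ring. Since $v_k\to0$ and $d_k\to0$, the lid is eventually inactive at every nearest point. Lemma 11 thus applies to all late regular blocks, and so $z_k\to\infty$. At the same time, $z_{k+1}-z_k\to0$ and $(u_k,v_k,s_k)\to0$. The accumulation points of the run are therefore exactly the points of the circle $\{\Pi(0,z,0,0):z\in\mathbb R\}$. ∎
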